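# ANCHOR: The Search Cost of Model Selection for Bounded-Width Compound AI Systems with a Safe Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing one of $M$ LLMs for each of $N$ modules gives $M^N$ configurations, and every trial costs money. We ask how many noisy end-to-end trials are needed to meet a quality threshold, at a normalized cost within an additive $\eta$ of the cheapest configuration that meets it with margin $\Delta$. We assume neither a kernel nor independence between modules. Instead, we assume that the system has *width* $r$, a rank condition that holds when few unobserved states pass between modules. We also assume a *safe reference*: reverting modules to the reference model does not lower average quality, and adds at most a fixed price per module. With only one of these assumptions, the problem needs $2^{\Omega(N)}$ trials.

With both, we determine the number of trials up to constants in the exponent. If the dataset averages have width $r$, it is $(NM)^{\Theta(r/\eta)}$, for $r\ge6$, $\Delta=\eta\le1/32$ and $N\ge(r/\eta)^2$. If each query separately has width $r$, it is $\exp((\log N)^{\Theta(r)})$, for fixed $r\ge7$, $M$ and $\eta,\Delta\le1/32$, with unrestricted offline computation. In the second setting, algorithms that see only dataset averages need $2^{\Omega(N)}$ trials. The upper bounds rest on a theorem that needs no monotonicity: after a small fraction of the modules is fixed to the reference, a bounded-width system can be learned uniformly over all remaining configurations.

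## 1 Introduction

A compound AI system passes each query through several modules, each served by a large language model (LLM). A flagship model in every module gives good answers at a high price. Huang, Zhang, Jin and Xiao [1] formalized the search for a cheaper assignment as *constrained LLM selection*: minimize average cost while keeping average quality close to that of a reference configuration. The search pays for every trial, so its own cost decides whether it is worth running.

Two questions about this cost remain. The first is whether the modular structure of a system can make the search provably efficient. The algorithm SCOPE [1] treats the system as a black box that is smooth under a chosen kernel. Methods that use the structure assume independent modules [2] or module-level scores [3]. The second question is how much can be gained by observing individual queries rather than dataset averages.

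We study both questions for systems with *narrow interfaces*. For a given query, an intermediate result may matter downstream only through a few properties, such as whether it is correct, repairable or lost. Modules may interact arbitrarily through these properties, and the optimizer never observes them.

Narrowness alone is not enough. A narrow system can act as a combination lock, in which one cheap configuration works and all its neighbors fail. We show that such behavior is fragile. Fixing, or *anchoring*, a small set of modules to the reference removes the effects that cannot be seen by changing a few modules at a time. The remaining configurations can then be learned, and anchoring costs little when the reference is safe.

Our contributions are as follows.

- We propose ANCHOR, which compares partial configurations by completing them almost entirely with the reference (Section 3).
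- We prove the anchoring theorem and derive polynomial and quasi-polynomial bounds on search cost at fixed width and accuracy (Theorems 1 and 2).
- We prove lower bounds of the same form (Theorem 3).
- We show that removing the width bound, the safe reference or query-level feedback makes the search exponential (Theorem 4).

**Table 1: Worst-case number of trials.** Section 4.2 gives the parameter ranges.

| Width bound | Safe reference | Feedback | Trials |
|---|---|---|---|
| $r$, for the averages | yes | per query | $(NM)^{\Theta(r/\eta)}$ |
| $r$, for each query | yes | per query | $\exp((\log N)^{\Theta(r)})$ |
| $4$, for each query | yes | averages only | $2^{\Omega(N)}$ |
| none | yes | per query | $2^{\Omega(N)}$ |
| $4$ | no | per query | $2^{\Omega(N)}$ |

These results describe how search cost scales with $N$. They do not improve on exhaustive search for the systems of three to five modules tested in [1], and we report no experiments.

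## 2 Preliminaries

### 2.1 Problem Formulation

**Compound AI system.** We use the model of [1], with costs measured in units of the largest possible cost of one execution. There are $N\ge2$ modules, a set $\mathcal M$ of $M\ge2$ models, and a dataset $\mathcal Q$ of $Q$ queries. A configuration $\boldsymbol\theta\in\Theta=\mathcal M^N$ has expected cost $\ell_c(\boldsymbol\theta,q)$ and expected quality $\ell_s(\boldsymbol\theta,q)$ on query $q$. Their averages over $\mathcal Q$ are $c(\boldsymbol\theta)$ and $s(\boldsymbol\theta)$.

An *observation* at $(\boldsymbol\theta,q)$ returns two numbers in $[0,1]$ whose conditional means, given the past, are $\ell_c(\boldsymbol\theta,q)$ and $\ell_s(\boldsymbol\theta,q)$. The number of observations therefore bounds the money spent. A reference configuration $\boldsymbol\theta_0$ defines the known threshold $s_0=(1-\epsilon)s(\boldsymbol\theta_0)$. A configuration is *feasible* if $s(\boldsymbol\theta)\ge s_0$.

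**Problem 1.** Given $\eta,\Delta,\delta\in(0,1)$, return $\boldsymbol\theta_{\rm out}$ that, with probability at least $1-\delta$, is feasible and satisfies
$$c(\boldsymbol\theta_{\rm out})\le \min\{c(\boldsymbol\theta):s(\boldsymbol\theta)\ge s_0+\Delta\}+\eta .$$

The minimum of an empty set is $+\infty$. If the optimal feasible configuration has margin at least $\Delta$, Problem 1 asks for simple regret at most $\eta$. Some margin is necessary under noise [1].

**Notations.** We label the reference model of each module by $0$. For $Z\subseteq[N]$, let $\boldsymbol\theta^Z$ be $\boldsymbol\theta$ with its entries in $Z$ replaced by $0$, and let $\Theta_Z=\{\boldsymbol\theta^Z:\boldsymbol\theta\in\Theta\}$. A *weight vector* is $p\in[0,1]^N$ with $\sum_ip_i\le1$, and $p(Z)=\sum_{i\in Z}p_i$.

At *cut* $i\in\{0,\dots,N\}$, a *prefix* is $u\in\mathcal M^i$. A *test* is $v=(\theta_{i+1},\dots,\theta_N,\zeta)$, where $\zeta\in\{c,s\}$ names the metric to be read. We write $|u|$ and $|v|$ for the number of non-reference models. Throughout,
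$$\xi=\min\{\eta,\Delta\}/16 .$$

**Definition 1 (Width).** A function $f:\Theta\times\{c,s\}\to[0,1]$ has width at most $r$ if, at every cut, the matrix $(f(uv))_{u,v}$ indexed by prefixes and tests has rank at most $r$.

We apply this to $\bar f(\boldsymbol\theta,\zeta)=\zeta(\boldsymbol\theta)$ and to $f_q(\boldsymbol\theta,\zeta)=\ell_\zeta(\boldsymbol\theta,q)$.

### 2.2 Existing Solutions

**Optimizers for compound systems.** SCOPE [1] guarantees feasibility and bounds simple regret through the norm and information gain of a kernel. Abacus [2] combines per-module estimates under independence. LLMSelector [3] assumes that end-to-end quality is a monotone function of module-level scores.

**Learning low-rank sequential systems.** Bounded-width functions are computed by weighted automata. These can be learned from exact values and *equivalence queries*, which supply a counterexample to any wrong hypothesis [4, 5]. Noisy methods for hidden-state models assume lower bounds on singular values [6, 7], or approximate a distribution over sequences in total variation [8].

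**Limitations.** An optimizer has no source of counterexamples, and the relevant singular values can be exponentially small. Accuracy on typical configurations also says little about the optimal one. To our knowledge, these results give no subexponential bound for Problem 1 under the assumptions of Section 4.1.

## 3 ANCHOR

### 3.1 Main Procedure

ANCHOR uses a subroutine, Sketch, that observes a function $f$ and returns a predictor $h$ together with a list $U_N$ of directly evaluated configurations. The *dataset mode* sketches the averages. The *query mode* sketches sampled queries separately and averages their predictors.

**Algorithm 1: ANCHOR$(r,\eta,\Delta,\delta)$**

*Dataset mode*

1. Set $k=\lceil4r/\eta\rceil$. Run Sketch$(\bar f,k,\delta)$, drawing a uniformly random query for each observation.
2. Among the members of $U_N$ with estimated quality at least $s_0+\xi$, return one of least estimated cost.

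*Query mode*

1. Set $k=k_{\rm rand}$ (Section 3.3). Draw $n=\lceil\xi^{-2}\log(16M^N/\delta)\rceil$ queries independently and uniformly.
2. Run Sketch$(f_q,k,\delta/(4n))$ for each drawn query. Average the predictors to obtain $\hat c$ and $\hat s$.
3. Draw $n'=\lceil\log_2(4/\delta)\rceil$ independent random anchor sets $Z$. For each, take as a candidate a minimizer of $\hat c$ over $\{\boldsymbol\theta\in\Theta_Z:\hat s(\boldsymbol\theta)\ge s_0+\Delta-3\xi\}$, if this set is nonempty.
4. Re-estimate each candidate on $\lceil\xi^{-2}\log(16n'/\delta)\rceil$ fresh random queries. Among those with estimated quality at least $s_0+\xi$, return one of least estimated cost.

In either mode, return $\boldsymbol\theta_0$ if a sketch aborts or no configuration qualifies.

### 3.2 Sketching

Sketch moves through the modules and keeps a bounded set of prefixes. The *fingerprint* of a prefix is
$$\Phi(u)=(f(uv))_{|v|\le k}.$$
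It records how $u$ performs when the remaining modules use the reference, with at most $k$ exceptions. Prefixes with nearly equal fingerprints are merged. Set
$$\rho=\frac{\xi}{8N^2},\qquad \lambda=\frac{2r}{\rho},\qquad \sigma=\frac{\rho}{2\lambda^{k}},\qquad P=(3/\rho)^r(NM)^{k+1}.$$

**Algorithm 2: Sketch$(f,k,\delta)$**

1. Let $U_0$ contain only the empty prefix.
2. For $i=1,\dots,N$:
   - Let $C_i=U_{i-1}\times\mathcal M$ and $U_i=\emptyset$.
   - For every $u\in C_i$, compute an estimate $\hat\Phi(u)$, averaging $\lceil\sigma^{-2}\log(4P/\delta)\rceil$ fresh observations per entry.
   - Process each $u\in C_i$ in turn. If some $u'\in U_i$ and $\beta\in\mathbb R^{C_i}$ satisfy
   $$\|\beta\|_1\le\rho,\qquad\Big\|\hat\Phi(u)-\hat\Phi(u')-\sum_{w\in C_i}\beta_w\hat\Phi(w)\Big\|_\infty\le3\sigma,\tag{1}$$
   set $\pi_i(u)=u'$. Otherwise add $u$ to $U_i$ and set $\pi_i(u)=u$.
   - Abort if $|U_i|>(3/\rho)^r$.
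3. Return $U_N$ and the following predictor. Given $\boldsymbol\theta$, start from the empty prefix $u_0$ and put $u_i=\pi_i(u_{i-1}\theta_i)$. Then $h(\boldsymbol\theta,\zeta)$ is the stored estimate of $f(u_N,\zeta)$.

The correction $\beta$ measures closeness relative to the spread of the current fingerprints. This keeps the bound on $|U_i|$ independent of the very small precision $\sigma$.

### 3.3 Random Anchors

Different queries hide different effects, so the query mode needs one anchor set that works for most of them. We use contiguous windows at all scales.

Let $D=\lceil\log_2N\rceil+1$. For integers $0\le a<D$ and $0\le b<N/2^a$, select the window
$$W_{a,b}=\{b2^a+1,\dots,(b+2)2^a\}\cap[N]$$
independently with probability $\eta/(16D)$. The *random anchor set* $Z$ is the union of the selected windows. Each module lies in at most $2D$ windows, so $\Pr[i\in Z]\le\eta/8$. We set
$$m=\left\lceil\frac{48D}{\eta}\log\frac{4(2r+1)(N+1)^4}{\xi}\right\rceil,\qquad k_{\rm rand}=(5m)^{2r+1}.$$

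## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Bounded width).** For a known $r\ge1$, either **(D)** $\bar f$ has width at most $r$, or **(Q)** every $f_q$ has width at most $r$.

**Assumption 2 (Safe reference).** There is a weight vector $p$, possibly unknown, such that for all $\boldsymbol\theta$ and $Z$,
$$s(\boldsymbol\theta^Z)\ge s(\boldsymbol\theta),\qquad c(\boldsymbol\theta^Z)\le c(\boldsymbol\theta)+p(Z).$$

**Interpretation.** Suppose that an execution on query $q$ passes through hidden states $X_0,\dots,X_N$, each with at most $W$ values. Suppose that the conditional law of $X_i$ and of module $i$'s fee depends only on $(X_{i-1},\theta_i)$, and that the expected score depends only on $X_N$. Every column at cut $i$ is then a linear combination of the $W$ state probabilities and the expected fee so far. Hence $f_q$ has width at most $W+1$. Under (Q), the states and transitions may differ arbitrarily between queries, and $\bar f$ need not have small width.

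For additive costs, the cost condition in Assumption 2 holds with $p_i$ equal to the reference price of module $i$. The quality condition concerns averages only and does not rank the other models.

Assumption 2 can fail in practice, since [1] found cheap configurations that outperform the reference. Our upper bounds need less. Call $\boldsymbol\theta$ *robust* if, for some weight vector $p$,
$$s(\boldsymbol\theta^Z)\ge s_0+\Delta\quad\text{and}\quad c(\boldsymbol\theta^Z)\le c(\boldsymbol\theta)+\eta/2\qquad\text{whenever }p(Z)\le\eta/2 .$$
Under Assumption 2, every configuration with $s(\boldsymbol\theta)\ge s_0+\Delta$ is robust.

### 4.2 Guarantees

The first theorem uses only the width bound. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

**Theorem 1 (Anchoring).** *Let $f$ have width at most $r$, and let $k\ge1$. There is a family $\mathcal Z_k(f)$ of subsets of $[N]$, independent of the observations, with the following properties.*

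*(a) Sketch$(f,k,\delta)$ makes at most $(NMr/\xi)^{O(k+r)}\log(2/\delta)$ observations. With probability at least $1-\delta$, it does not abort and*
$$|h(\boldsymbol\theta,\zeta)-f(\boldsymbol\theta,\zeta)|\le\xi\qquad\text{for all }Z\in\mathcal Z_k(f),\ \boldsymbol\theta\in\Theta_Z,\ \zeta\in\{c,s\}.$$

*(b) For every weight vector $p$, some $Z\in\mathcal Z_k(f)$ has $p(Z)\le2r/(k+1)$.*

*(c) If $k=k_{\rm rand}$, the random anchor set belongs to $\mathcal Z_k(f)$ with probability at least $1-\xi/4$.*

The anchors in (b) depend on $f$. Those in (c) do not, at the price of a polylogarithmic $k$.

**Theorem 2 (Search cost).** *On every instance, ANCHOR returns a feasible configuration with probability at least $1-\delta$. Run in dataset mode under Assumption 1(D), or in query mode under Assumption 1(Q), with probability at least $1-\delta$ its output is feasible and costs at most $\eta$ more than every robust configuration. In particular, it solves Problem 1 if Assumption 2 also holds.*

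*The number of observations is at most*
$$(NMr/\xi)^{O(r/\eta)}\log(2/\delta)$$
*in dataset mode, and at most*
$$(NMr/\xi)^{O(k_{\rm rand})}\log^2(2/\delta),\qquad k_{\rm rand}=\big(O(\eta^{-1}\log^2(Nr/\xi))\big)^{2r+1},$$
*in query mode. Neither bound depends on $Q$.*

**Theorem 3 (Tightness).** *Let $\delta=1/4$ and $\eta,\Delta\le1/32$. Suppose that an algorithm solves Problem 1 with at most $T$ observations on all instances satisfying Assumption 2 and the stated width condition.*

*(a) Under (D), if $r\ge6$, $\Delta\le\eta$ and $N\ge(r/\eta)^2$, then $T\ge\frac12(NM)^{r/(1280\eta)}$.*

*(b) Under (Q), for fixed $r\ge7$ and all large $N$, we have $T\ge\exp\big(a_r(\log N)^{\lfloor(r-3)/4\rfloor}\big)$ for a constant $a_r>0$. This holds even with noiseless observations.*

When $\Delta=\eta$, part (a) and Theorem 2 give $(NM)^{\Theta(r/\eta)}$ with absolute constants in the exponent. For fixed $M,\eta,\Delta$ and $r\ge7$, the query-mode bound is $\exp(O((\log N)^{4r+3}))$. Part (b) shows that this power of $\log N$ must grow linearly with $r$.

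**Theorem 4 (Necessity).** *Let $M=2$, $4\mid N$, $\delta=1/4$ and $\eta,\Delta\le1/32$. Problem 1 requires at least $2^{N/4-1}-1$ observations in the worst case in each of these settings.*

*(a) Assumption 1(Q) holds with $r=4$ and Assumption 2 holds, but an observation reveals only the exact averages $c(\boldsymbol\theta)$ and $s(\boldsymbol\theta)$.*

*(b) Assumption 2 holds and $Q=1$, with no width bound.*

*(c) Assumption 1 holds with $r=4$ and $Q=1$, without Assumption 2.*

On the instances of part (a), query-level feedback therefore reduces search cost from exponential to quasi-polynomial. These instances satisfy Definition 1, but we do not claim that they have few hidden states.

### 4.3 Computational Complexity

Condition (1) is a linear program. Hence Sketch, and the whole dataset mode, run in time polynomial in their observation bounds. For fixed $r$ and $\eta$, the dataset mode is a polynomial-time algorithm.

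Step 3 of the query mode makes no LLM calls, but it may enumerate $\Theta_Z$. Some computational hardness is unavoidable here. Take the vertices of a cubic graph as modules and its edges as queries. Let a query succeed if one of its endpoints uses the reference, and let $c$ be the fraction of reference modules. Each $f_q$ has width at most $3$, and Assumption 2 holds.

With $\epsilon=\Delta=\eta$, a solution of Problem 1 extends to a vertex cover with at most $5\eta N/2$ more vertices than the optimum. The optimum is at least $N/2$, so this is a $(1+5\eta)$-approximation. That task is NP-hard for a small constant $\eta$ [9].

## 5 Additional Related Work

**Sources of the techniques.** Merging prefixes by their behavior on tests goes back to automata learning [4]. The correction in (1) resembles the use of barycentric spanners in [8]. SCOPE's calibration tries all single-module changes to a base configuration, and our fingerprints extend this idea.

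The averaging in Theorem 1(b) is a form of Baker's shifting argument [10]. Rank concentration for algebraic branching programs [11] also reduces a function to low-order information, through a shift of the variables in exact arithmetic. Property testing of bounded-width programs [12] relates a few input positions to approximate acceptance, for a known program.

Our windows resemble Mandelbrot's random cutouts [13]. The nested formulas in Theorem 3(b) are in the spirit of the coin problem [14]. Theorem 4(c) is the classical combination lock, and lower bounds like Theorem 4(b) are known for monotone set problems [15]. We include these two to complete the picture.

**Other uses of low rank.** Recent algorithms sweep through the modes of a tensor while keeping a small summary [16, 17, 18]. They start from an explicit tensor or copies of a quantum state, whereas we observe noisy entries. Tolochinsky et al. [19] factor the model-by-query score matrix, whereas our rank condition is across modules.

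## 6 Conclusion

For bounded-width systems with a safe reference, and at fixed accuracy, search cost is polynomial when the averages are narrow. It is quasi-polynomial when only individual queries are narrow. Both rates are optimal up to constants in the exponents, in the ranges of Theorem 3, and the second requires query-level feedback. Our analysis assumes an exact rank bound and measures cost additively. Approximate width and multiplicative cost guarantees remain open.

## A Proofs

### A.1 Preliminaries of Proofs

Fix $f$ of width at most $r$. For a test $v$ at cut $i$, let $\psi_i(v)$ be the vector $u\mapsto f(uv)$. These vectors span a space $E_i$ of dimension at most $r$. Let $B_i$ be the unit ball of $E_i$ in the sup norm, and define
$$K_i=\operatorname{conv}\{\pm\lambda^{-|v|}\psi_i(v):v\text{ is a test at cut }i\}.$$

For a model $a$, define $R_{i,a}:E_i\to E_{i-1}$ by $(R_{i,a}x)(u)=x(ua)$. This map does not increase the sup norm, and it sends $\psi_i(v)$ to $\psi_{i-1}(av)$. Therefore
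$$R_{i,0}K_i\subseteq K_{i-1},\qquad R_{i,a}K_i\subseteq\lambda K_{i-1}.\tag{2}$$

**Levels.** Call an integer $t\ge1$ *vacant* at cut $i$ if
$$\lambda^tK_i\cap2B_i\subseteq\lambda^{t-1}K_i+\rho B_i .$$
Let $J_i$ consist of $0$ and all non-vacant integers $t\ge1$.

**Lemma 1.** $|J_i\setminus\{0\}|\le2r$.

*Proof.* The case $E_i=\{0\}$ is trivial. John's theorem [20] says that a symmetric convex body in dimension at most $r$ lies between a centered ellipsoid and its dilation by $\sqrt r$. So there are ellipsoids with
$$B_i\subseteq\mathcal B\subseteq\sqrt rB_i,\qquad\mathcal K\subseteq K_i\subseteq\sqrt r\,\mathcal K .$$
Choose coordinates in which $\mathcal B$ is the Euclidean unit ball and $\mathcal K=\{x:\sum_jx_j^2/a_j^2\le1\}$.

Suppose that no $a_j$ lies in the open interval $(2\lambda^{-t-1},2\lambda^{1-t})$. Any $x\in\lambda^tK_i\cap2B_i$ satisfies $\|x\|_2\le2$ and $\sum_jx_j^2/a_j^2\le r\lambda^{2t}$. Write $x=x'+x''$, where $x'$ keeps the coordinates with $a_j\ge2\lambda^{1-t}$. Then $x'\in\lambda^{t-1}\mathcal K\subseteq\lambda^{t-1}K_i$. Also
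$$\|x''\|_2\le2\lambda^{-t-1}\sqrt r\,\lambda^t=\rho/\sqrt r,$$
so $x''\in\rho B_i$. Thus $t$ is vacant. Each $a_j$ lies in the above interval for at most two integers $t$. ∎

**The walk.** For $Z\subseteq[N]$, define
$$t_N=0,\qquad t_{i-1}=\max\{t\in J_{i-1}:t\le t_i+\mathbf 1\{i\notin Z\}\}.$$
The walk may rise by one at an unanchored module, and it falls through vacant levels. We define
$$\mathcal Z_k(f)=\{Z:\ t_i\le k\text{ for all }i\}.$$

**Lemma 2.** *Let $Z\in\mathcal Z_k(f)$, $\boldsymbol\theta\in\Theta_Z$ and $v_i=(\theta_{i+1},\dots,\theta_N,\zeta)$. Suppose that $\mu\in\mathbb R^{\mathcal M^i}$ has $\|\mu\|_1\le3$ and that $|\langle\mu,\psi_i(v)\rangle|\le6\sigma$ whenever $|v|\le k$. Then*
$$|\langle\mu,\psi_i(v_i)\rangle|\le6N\rho .$$

*Proof.* Let $e_j=|\{l>j:l\notin Z\}|-t_j\le N$, which is the total descent of the walk up to cut $j$. By downward induction we construct $x_j\in\lambda^{t_j}K_j$ with $\|x_j-\psi_j(v_j)\|_\infty\le\rho e_j$.

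Start with $x_N=\psi_N(v_N)$. Given $x_j$, put $t'=t_j+\mathbf 1\{j\notin Z\}$. Since $\theta_j=0$ for $j\in Z$, (2) gives $R_{j,\theta_j}x_j\in\lambda^{t'}K_{j-1}$. This vector is within $\rho e_j$ of $\psi_{j-1}(v_{j-1})$.

All levels in $(t_{j-1},t']$ are vacant at cut $j-1$. We descend through them one at a time, changing the vector by at most $\rho$ each time. Its norm stays at most $1+N\rho\le2$, so the definition of vacancy applies at every step. This gives $x_{j-1}$.

Next, $|\langle\mu,\cdot\rangle|\le3\rho\lambda^{-k}$ on $K_i$. For generators with $|v|\le k$, this holds because $6\sigma=3\rho\lambda^{-k}$. For the others, the value is at most $3\lambda^{-k-1}$, and $1/\lambda\le\rho$. Since $x_i\in\lambda^kK_i$, we conclude that
$$|\langle\mu,\psi_i(v_i)\rangle|\le3\rho+3N\rho\le6N\rho .\qquad∎$$

**Lemma 3.** *Fix at least $m$ disjoint nonempty intervals in $[N]$. The probability that the random anchor set contains none of them entirely is at most $\exp(-m\eta/(48D))$.*

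*Proof.* Assign the interval $\{x+1,\dots,x+l\}$ to the window with $a=\lceil\log_2l\rceil$ and $b=\lfloor x/2^a\rfloor$. This window contains the interval. Since $l>2^{a-1}$ and $|W_{a,b}|\le2^{a+1}$, each window receives at most three of the intervals. Thus at least $m/3$ independently selected windows would each suffice. ∎

### A.2 Proof of Theorem 1

**Part (a): observations.** Each fingerprint has at most $2(NM)^k$ entries, so at most $2P$ means are estimated. Substituting the parameters gives the observation bound. By the Azuma–Hoeffding inequality and a union bound, all estimates are within $\sigma$ of their means with probability at least $1-\delta$. This does not use the width bound. We work on this event.

**Part (a): no abort.** Let $\mathcal P=\operatorname{conv}\{\pm\Phi(w):w\in C_i\}$, which has dimension at most $r$. If $\Phi(u)-\Phi(u')\in\rho\mathcal P$, then (1) holds, because the estimation errors total at most $(2+\rho)\sigma$. Hence the sets $\Phi(u)+\frac\rho2\mathcal P$, for $u\in U_i$, are disjoint. They all lie in $(1+\frac\rho2)\mathcal P$. Comparing volumes gives
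$$|U_i|\le(1+2/\rho)^r\le(3/\rho)^r .$$

**Part (a): accuracy.** Fix $Z\in\mathcal Z_k(f)$, $\boldsymbol\theta\in\Theta_Z$ and $\zeta$. Suppose that $u=u_{i-1}\theta_i$ was merged into $u_i\ne u$ with coefficients $\beta$. The vector $\mu=\mathbf 1_u-\mathbf 1_{u_i}-\beta$ has $\|\mu\|_1\le3$. By (1) and the accuracy of the estimates, $|\langle\mu,\psi_i(v)\rangle|\le6\sigma$ for $|v|\le k$. Lemma 2 gives
$$|f(u_{i-1}v_{i-1})-f(u_iv_i)|\le6N\rho+\|\beta\|_1\le7N\rho .$$
If $u_i=u$, the left side is zero. Summing over $i$ and adding the final estimation error yields
$$|f(\boldsymbol\theta,\zeta)-h(\boldsymbol\theta,\zeta)|\le7N^2\rho+\sigma\le\xi .$$

**Part (b).** For $t=1,\dots,k+1$, let $Z_t=\{i:t\in J_{i-1}\}$. The walk for $Z_t$ stays below $t$. Indeed, reaching $t$ for the first time at cut $i-1$ would require both $t\in J_{i-1}$ and $i\notin Z_t$. Hence $Z_t\in\mathcal Z_k(f)$.

By Lemma 1, each module belongs to at most $2r$ of these sets. So $\sum_tp(Z_t)\le2r$, and one of them has weight at most $2r/(k+1)$.

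**Part (c): outline.** When the non-vacant levels are far apart, a narrow band contains fewer of them, and induction limits the rise of the walk. When they are close together, they determine the approximate position of the walk, whatever $Z$ is. A long rise then forces the walk to climb in many intervals that are fixed in advance. With high probability, one of these intervals is fully anchored.

**Part (c): boxes and milestones.** Index the walk by time $\tau=N-i$, writing $t(\tau)=t_{N-\tau}$ and $J(\tau)=J_{N-\tau}$. Between two times the walk crosses an interval of modules. It cannot rise if that interval lies in $Z$.

A *box* is a pair $(I,V)$ of nonempty integer intervals in $\{0,\dots,N\}$, representing times and levels. Its *load* is $\max_{\tau\in I}|J(\tau)\cap V|$. The walk *traverses* the box if $t(\tau)\in V$ for all $\tau\in I$. Its *rise* over $I$ is its last level minus its first.

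Fix a box and $j\in[2r+1]$, and put $L=(5m)^{j-1}$. Call $\tau\in I$ *tight* if $J(\tau)\cap V$ is nonempty and has diameter at most $L$. For a tight time, let $b(\tau)=\min(J(\tau)\cap V)$.

Define *milestones* $\tau_0<\dots<\tau_\nu$ greedily. The first tight time, if there is one, is $\tau_0$. Then $\tau_{l+1}$ is the first tight time after $\tau_l$ with $b(\tau_{l+1})>b(\tau_l)+L$. The milestones do not depend on $Z$.

There are at most $(2r+1)(N+1)^4$ choices of a box and $j$. By Lemma 3 and the choice of $m$, the following event has probability at least $1-\xi/4$: for every choice with $\nu\ge m$, the modules crossed between some two consecutive milestones all lie in $Z$. We work on this event.

If the walk traverses the box, then
$$t(\tau_l)\le b(\tau_l)+L<b(\tau_{l+1})\le t(\tau_{l+1}),$$
so it rises between every two consecutive milestones. Hence **a traversed box has $\nu\le m-1$**.

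**Part (c): induction.** We show that the rise over any traversed box of load at most $j\le2r+1$ is less than $(5m)^j$. For $j=0$, no such box is traversed. Let $j\ge1$ and $L=(5m)^{j-1}$.

First, the walk rises by at most $L-1$ over any run of consecutive non-tight times. Suppose instead that it rises from level $z$ to at least $z+L$. Take its first visit to $z+L$ in the run, and its last earlier visit to a level at most $z$. Upward steps have size one, so the segment between these visits starts at $z$ and stays in $[z,z+L]\subseteq V$.

At each time in this segment, $J(\tau)\cap V$ has diameter greater than $L$. At least one of its elements therefore lies outside $[z,z+L]$. The segment thus traverses a box of load at most $j-1$ with rise $L$, contradicting the induction hypothesis.

If there is no tight time, we are done. Otherwise, the walk rises by at most $L$ up to the first tight time and by at most $L$ after the last one. It rises by at most $L+1$ between consecutive tight times. Every tight time $\tau\ge\tau_l$ that precedes the next milestone, if there is one, satisfies
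$$t(\tau)\le b(\tau)+L\le b(\tau_l)+2L\le t(\tau_l)+2L .$$
So the walk rises by at most $3L+1$ between consecutive milestones, and by at most $3L$ after the last one. The total rise is at most
$$L+\nu(3L+1)+3L\le4L(\nu+1)\le4mL<(5m)^j .$$

Finally, the walk traverses $(\{0,\dots,\tau\},\{0,\dots,N\})$ for every $\tau$. By Lemma 1, this box has load at most $2r+1$. Hence $t(\tau)<(5m)^{2r+1}=k_{\rm rand}$. ∎

### A.3 Proof of Theorem 2

**Feasibility.** The reference is feasible. Any other output has a direct quality estimate of at least $s_0+\xi$. In both modes, these estimates are all $\xi$-accurate with probability at least $1-\delta$, without either assumption.

For the cost guarantee, let $\boldsymbol\theta$ be a cheapest robust configuration, with weight vector $p$. If there is none, nothing remains to be shown about cost.

**Dataset mode.** Theorem 1(b) gives $Z\in\mathcal Z_k(\bar f)$ with $p(Z)\le\eta/2$. Work on the event used in Theorem 1(a). The representative of $\boldsymbol\theta^Z$ in $U_N$ has estimated quality at least $s_0+\Delta-\xi\ge s_0+\xi$. Its estimated cost is at most $c(\boldsymbol\theta)+\eta/2+\xi$. Hence
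$$c(\boldsymbol\theta_{\rm out})\le c(\boldsymbol\theta)+\eta/2+2\xi\le c(\boldsymbol\theta)+\eta .$$

**Query mode.** Given the sampled queries, call $Z$ *good* if $p(Z)\le\eta/2$ and $Z\in\mathcal Z_k(f_q)$ for all but a $\xi$-fraction of the sample. We have $\mathbb E\,p(Z)\le\eta/8$. By Markov's inequality and Theorem 1(c), each of the two conditions fails with probability at most $1/4$. Each of the following events therefore fails with probability at most $\delta/4$:

1. Some drawn anchor set is good.
2. The sample averages of $\ell_c$ and $\ell_s$ are within $\xi$ of $c$ and $s$ on all of $\Theta$.
3. All sketches satisfy Theorem 1(a).
4. All estimates in Step 4 are $\xi$-accurate.

Assume all four, and let $Z$ be good. On $\Theta_Z$, the predictors $\hat c$ and $\hat s$ have error at most $3\xi$. Sampling, the exceptional queries and sketching each contribute at most $\xi$.

Thus $\boldsymbol\theta^Z$ satisfies the constraint in Step 3. The resulting candidate has quality at least $s_0+\Delta-6\xi$ and cost at most $c(\boldsymbol\theta)+\eta/2+6\xi$. It passes Step 4, since $\Delta\ge8\xi$. The output therefore costs at most
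$$c(\boldsymbol\theta)+\eta/2+8\xi\le c(\boldsymbol\theta)+\eta .$$

The observation bounds follow from Theorem 1(a) and the choices of $k$, $n$ and $n'$. ∎

## B Tightness Results

In each construction, the first $N'\le N$ modules are *active*, and the others have no price or effect. Let $A(\boldsymbol\theta)$ be the set of active modules that are *downgraded*, meaning that they do not use the reference. The cost is known and noiseless:
$$c(\boldsymbol\theta)=1-|A(\boldsymbol\theta)|/N' .$$
It satisfies the cost condition of Assumption 2. At each cut, its columns lie in the span of two functions of the prefix: the constant $1$ and the number of downgrades.

Charging $(1+c)/2$ instead makes every trial cost at least $1/2$. The bounds below thus also bound money, after halving $\eta$ and losing a factor of two.

### B.1 Proof of Theorem 3(a)

**Construction.** Let $Q=1$, and set
$$a=\Big\lfloor\frac{r-2}4\Big\rfloor,\quad S=\Big\lfloor\frac1{32\eta}\Big\rfloor,\quad n=\Big\lfloor\frac N{4aS}\Big\rfloor,\quad N'=4aSn,\quad\gamma=\frac1{16S}.$$
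The hypotheses give $aS\ge r/(640\eta)$, $n\ge6\sqrt N$ and $\gamma\ge2\eta$.

Divide the active modules, in order, into $S$ segments. Each segment has $2a$ blocks, and each block has $n$ pairs of modules. A secret $H$ chooses in each pair one module and one non-reference model, independently and uniformly. A configuration is *consistent* if all its downgrades are among these choices.

For a consistent configuration, give each block an independent Bernoulli variable whose mean is its number of downgrades divided by $n$. Let $Y_j$ be their sum over segment $j$. Define
$$G_H(\boldsymbol\theta)=\prod_{j=1}^S\mathbb E\,(Y_j/a-1)_+\in[0,1],$$
and let $G_H=0$ on inconsistent configurations. Quality observations are Bernoulli with mean
$$s_H=\tfrac14+\tfrac14c+\gamma G_H .$$
The *null* instance has $s=\frac14+\frac14c$. In all instances $s(\boldsymbol\theta_0)=1/2$, and we take $s_0=3/8+\gamma/2$.

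**The assumptions hold.** Reverting one downgrade raises $c/4$ by $1/(4N')$. If the configuration was inconsistent, $G_H$ cannot fall. Otherwise one Bernoulli mean changes by $1/n$, so $\gamma G_H$ falls by at most $\gamma/(an)=1/(4N')$. Thus Assumption 2 holds.

For the width, consider a cut before an active module. For a consistent prefix, define three quantities:

- $\chi$, the product of the factors of the completed segments;
- $P_x$, the probability that the completed blocks of the current segment contribute $x\in\{0,\dots,2a-1\}$;
- $e$, the number of downgrades so far in the current block.

Set all three to zero on inconsistent prefixes. Consistency is a product of conditions on single modules, and each expectation is affine in each Bernoulli mean. So every column of $G_H$ is a combination of the $4a$ functions $\chi P_x$ and $\chi P_xe$. Cuts after the active modules have rank at most two. The width is therefore at most $4a+2\le r$.

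**The algorithm must detect the secret.** Making all the secret downgrades gives $c=1/2$ and $s_H=3/8+\gamma\ge s_0+\Delta$. So under $H$, the output has cost at most $1/2+\eta$ with probability at least $3/4$. Under the null, feasibility requires $c\ge1/2+2\gamma$, so this event has probability at most $1/4$. By Pinsker's inequality, the laws of the transcript satisfy
$$\mathrm{KL}(\mathbb P_{\rm null}\|\mathbb P_H)\ge1/2\qquad\text{for every }H .$$

**Each observation reveals little.** All means lie in $[1/4,9/16]$. One observation at $\boldsymbol\theta$ thus contributes at most $\frac{16}3\gamma^2G_H(\boldsymbol\theta)^2\le G_H(\boldsymbol\theta)^2$ to the divergence.

Let $\boldsymbol\theta$ have $d_j$ downgrades in segment $j$. Each pair has $2(M-1)\ge M$ possible secrets, so $\boldsymbol\theta$ is consistent with probability at most $\prod_jM^{-d_j}$. Also $G_H(\boldsymbol\theta)=0$ unless every $d_j\ge a$. For a consistent configuration,
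$$\mathbb E(Y_j/a-1)_+\le\Pr[Y_j\ge a]\le\frac{(d_j/n)^a}{a!}\le(6/n)^ae^{d_j/6}.$$
Since $e^{1/3}\le\sqrt M$ and $n\ge6\sqrt N$, it follows that
$$\mathbb E_H\,G_H(\boldsymbol\theta)^2\le\big(M^{-a/2}(6/n)^{2a}\big)^S\le(NM)^{-aS/2}.$$
The law of the chosen configurations under the null does not depend on $H$. Averaging the chain rule for divergence over $H$ therefore gives $1/2\le T(NM)^{-aS/2}$. ∎

### B.2 Proof of Theorem 3(b)

From now on, all non-reference models behave identically, and we identify a configuration with its set $A$. The secret $H$ is a uniformly random set of $N'/2$ active modules.

**Lemma 4.** *Call $A$ revealing if $A\subseteq H$ and $|A|\ge k$. Suppose that observations at non-revealing sets agree with a fixed function independent of $H$, and that every successful output is revealing. Then an algorithm with $T$ observations succeeds with probability at most $(T+1)2^{-k}$, averaged over $H$.*

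*Proof.* Fix the algorithm's randomness and run it against the fixed function. This produces at most $T+1$ sets, including the output. If none is revealing, the true run is identical and fails. Each set is revealing with probability at most $2^{-k}$, because $\Pr[A\subseteq H]\le2^{-|A|}$. ∎

**Random formulas.** Let $d=\lfloor(r-3)/4\rfloor$ and $\kappa=1/(4d)$. Let $b$ be the largest even integer with $N'=b^{2d}\le N$, and put
$$w=\left\lfloor\frac{\log b}{2\log(2/\kappa)}\right\rfloor .$$
For large $N$ we have $1\le w\le\kappa b/2$, $e^{-\sqrt b}\le\kappa$ and $w^d\le N'/4$.

We define a random monotone formula $F_j$ on $b^{2j}$ consecutive modules. The formula $F_0$ is true if its module is downgraded. For $j\ge1$, split the modules into $b$ consecutive groups, each of $b$ consecutive blocks. Choose $w$ distinct blocks uniformly and independently in each group, and put independent copies of $F_{j-1}$ on them. Then $F_j$ is the OR, over the groups, of the AND of these copies. By induction, $F_j(A)=1$ requires $|A|\ge w^j$.

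**Dense sets satisfy the formula.** Let $A$ have density $\alpha$ among the modules of $F_j$. We claim that $\Pr[F_j(A)=1]\ge\alpha-j\kappa$, and that this probability is at least $1-\kappa$ if $j\ge1$ and $\alpha>j\kappa$.

The cases $j=0$ and $\alpha\le j\kappa$ are immediate. Otherwise, the acceptance probabilities of the blocks have mean greater than $\kappa$, by induction. Let $\alpha_g$ be their mean in group $g$. Choosing its blocks one at a time shows that the group's AND is true with probability at least $(\alpha_g-w/b)_+^w$. By independence and Jensen's inequality,
$$\Pr[F_j(A)=0]\le\exp\big(-b(\kappa/2)^w\big)\le e^{-\sqrt b}\le\kappa .$$
This proves both claims.

In particular, $F_d$ accepts any fixed set of density greater than $1/4$ with probability at least $3/4$. Draw $Q=6N'$ independent copies. By Hoeffding's inequality, fewer than half accept this set with probability at most $e^{-3N'/4}<2^{-N'}$. We can therefore fix formulas $F^{(1)},\dots,F^{(Q)}$ such that every such set is accepted by at least half of them.

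**The instance.** Let $\ell_s(A,q)=0$ if $F^{(q)}(A)=1$ and $A\not\subseteq H$. Let $\ell_s(A,q)=1$ otherwise. Removing downgrades never lowers quality, so Assumption 2 holds. Take $s_0=3/4$.

For the width, fix a cut and consider the path from the root of $F^{(q)}$ to its next unread variable. This path has $2d$ gates. The residual formula is determined by the topmost gate that an earlier child has already decided, or by the absence of such a gate. If no variable is unread, the residual formula is constant. So there are at most $2d+1$ residual formulas. Recording whether the downgrades so far lie in $H$ doubles this number, and the cost adds one dimension. The width is at most $4d+3\le r$.

The set $H$ has quality $1$ and cost $1/2$. A successful output therefore has density greater than $1/4$. It must also lie in $H$, since its quality would otherwise be at most $1/2$. At sets that are non-revealing for $k=w^d$, the observation is $1-F^{(q)}(A)$. Lemma 4 gives $T\ge\frac34\,2^{w^d}-1$. For fixed $r$ we have $w=\Omega(\log N)$, which proves the theorem. ∎

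### B.3 Proof of Theorem 4

Let $N'=N$.

**Part (a).** Let $\varphi(z)=(1-4|z-N/2|/N)_+$ for $z=0,\dots,N$. Up to a shift by $N/2$, this is the normalized autocorrelation of an interval of $N/4$ points in $\mathbb Z_N$. An autocorrelation has nonnegative Fourier coefficients, so
$$\varphi(z)=\sum_{j=0}^{N-1}(-1)^ja_j\cos(2\pi jz/N),\qquad a_j\ge0,\quad\sum_ja_j=1 .$$
Split each $a_j$ into $\lceil Na_j\rceil$ pieces of size at most $1/N$, and pad with zeros to obtain $Q=2N$ pieces. This gives
$$\frac{\varphi(z)}2=\frac1Q\sum_{q=1}^Q\alpha_q\cos(\omega_qz),\qquad|\alpha_q|\le1,$$
for suitable frequencies $\omega_q$. Define
$$\ell_s(A,q)=\tfrac14+\tfrac14c(A)+\tfrac18\alpha_q\mathbf 1\{A\subseteq H\}\cos(\omega_q|A|).$$
The last term has rank at most two at every cut, by the addition formula for the cosine. Hence each $f_q$ has width at most four. The average quality is
$$s(A)=\tfrac14+\tfrac14c(A)+\tfrac1{16}\mathbf 1\{A\subseteq H\}\varphi(|A|).$$
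Since $\varphi$ is nonnegative and $4/N$-Lipschitz, Assumption 2 holds.

Take $s_0=13/32$. The set $H$ has cost $1/2$ and margin $1/32$. Where the last term of $s$ vanishes, feasibility requires $c\ge5/8$. That term is nonzero only if $A\subseteq H$ and $|A|>N/4$. Lemma 4 applies with $k=N/4$.

**Part (b).** Use the same function $s$ as the quality of a single query.

**Part (c).** Let $Q=1$, $s(A)=\mathbf 1\{A\in\{\emptyset,H\}\}$ and $s_0=3/4$. The width is at most four, and the only successful output is $H$. Lemma 4 applies with $k=N/2$. ∎
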